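\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[capitalise]{cleveref}
\crefformat{equation}{(#2#1#3)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}{\mathcal}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Inverting the discrete curl operator: random collapses followed by
Gaussian elimination can take cubic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pitassi, Ghiloni and Specogna compute a discrete vector potential by collapsing
the volumes of a mesh in random order, recursively eliminating free and flat
edges, and passing any residual system to a sparse solver. They observed linear
running times and left open whether a linear bound can be guaranteed. We show
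that, if the solver is Gaussian elimination, the trivial cubic bound is sharp,
even in expectation. We construct an infinite family of meshes with $N$ straight
tetrahedra and bounded vertex degree, each filling a polyhedral ball with
Lipschitz boundary. If the volumes are collapsed uniformly at random, then with
probability $1-e^{-\Omega(N)}$ every sequence of free and flat eliminations gets
stuck, and every Gaussian elimination of the residual creates $\Omega(N^2)$
nonzeros and takes $\Omega(N^3)$ operations. This holds for all pivot orders,
with exact cancellations counted in favour of the solver, and also for the normal
equations on the rows. The proof rests on a sparse integer matrix whose inverse
is sparse but whose triangular factorizations are all dense. The domains are not
convex, the meshes are not required to be shape-regular, and the bounds do not
concern iterative solvers.
\end{abstract}

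\end{frontmatter}

\section{Introduction}

This paper concerns the cost of finding a vector field with prescribed curl. On
a domain $\Omega\subset\R^3$ homeomorphic to a ball, a field $\bm J$ is the curl
of some field $\bm H$ exactly when its divergence vanishes. On a mesh $\mc K$ of
$\Omega$, the two fields become an array $\bm i$ on the faces and an array
$\bm h$ on the edges. Given a discretely divergence-free $\bm i$, one has to solve
\begin{equation}
\mathbb C\,\bm h=\bm i,
\label{main}
\end{equation}
where $\mathbb C$ is the face-edge incidence matrix. This is how source fields
are obtained in magnetostatics and in eddy current problems.

The traditional tools for \cref{main} are tree-cotree techniques, which are fast
but may stall \cite{DS}. Pitassi, Ghiloni and Specogna \cite{PGS} traced this
failure to collapsibility and proposed a recursive algorithm. After collapsing
the volumes in random order, it eliminates \emph{free} and \emph{flat} edges,
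that is, columns with one or two nonzero entries. If none is left, it calls a
sparse solver. The solver was never needed in their experiments, which include
Bing's house and a ball with one hundred knots. They note that its presence
gives a cubic worst-case bound, suggest that this bound is misleading for domains
of $\R^3$ with sufficiently regular boundary, and pose a linear guarantee as an
open problem \cite[Section 7]{PGS}.

Known negative results do not decide this problem. Random collapses \cite{BL}
leave many critical cells on repeated barycentric subdivisions \cite{ABL}, but
this does not account for flat edges, and a large residual may be easy to solve.
Morozov's cubic example for boundary matrix reduction \cite{Mor} prescribes the
elimination order. The classical lower bounds on fill \cite{LRT} cover all
symmetric orderings, but they ignore cancellation and off-diagonal pivots, and
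collapses exploit both. General sparse systems can be encoded in $2$-complexes
\cite{DKGZ}, and dense matrices without zero minors give CW complexes that need
many rounds of Morse reduction \cite{FMS}. Neither construction gives a mesh of
a ball.

The aim of this paper is to show that the cubic bound is attained. We make three
contributions.

Firstly, in \cref{matrix} we construct an integer matrix $A$ of order $n$ such
that $A$ and $A^{-1}$ have boundedly many nonzeros in each row and column, while
every Gaussian elimination of $A$ takes $\Omega(n^3)$ operations. The bound
allows for all cancellations and survives damage to a small fraction of the rows
and columns. The matrix alternates small dense blocks with a permutation, as in
the wide trail design of ciphers \cite{DR}. Our estimates combine that idea with
the counting used for expander codes \cite{SS}.

Secondly, in \cref{meshes} we place $A$ in the boundary matrix of an acyclic
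$2$-complex of size $O(n)$, embedded in $\R^3$ with straight simplices. The tools
are monotone expanders \cite{BY} and classical handle slides. Thickening this
complex gives a mesh with $N=\Theta(n)$ tetrahedra and bounded vertex degree
that satisfies the assumptions of \cite{PGS}.

Thirdly, in \cref{analysis} we prove that uniformly random collapses of the
volumes lead the algorithm to $A$, up to small damage, with probability
$1-e^{-\Omega(N)}$. All later choices are arbitrary. Hence, with Gaussian
elimination as the solver, both the worst-case and the expected cost on these
meshes are $\Theta(N^3)$, and the factors have $\Theta(N^2)$ nonzeros
(\cref{main_theorem}). To our knowledge, no superlinear lower bound was known
for this algorithm.

The result concerns this method and not the intrinsic complexity of \cref{main}.
Its scope is discussed in \cref{conclusions}.

\section{Notation}
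\label{notation}

A \emph{mesh} $\mc K$ is a triangulation, by $N$ straight tetrahedra, of a
polyhedral ball $\Omega\subset\R^3$ with Lipschitz boundary. We write
$[n]=\{1,\dots,n\}$, and $|x|$ for the number of nonzero entries of a vector $x$.
``Bounded'' always means bounded independently of the size of the example. We
use standard facts of piecewise linear (PL) topology from \cite{RS}.

As in \cite{PGS}, we regard a row of the system as a real $2$-chain $z$. Its
entry in the column of an edge $e$ is the coefficient $\inner{e}{\partial z}$.
A \emph{pivot} at a nonzero entry $(z,e)$ sets the row $z$ aside and replaces
every other row $z'$ by
\[
z'-\frac{\inner{e}{\partial z'}}{\inner{e}{\partial z}}\,z .
\]
The column $e$ is zero from then on, and we keep it as a zero column.
Algorithms 2 and 3 of \cite{PGS} consist of three stages.

\begin{description}
\item[Stage 1.] While tetrahedra remain, choose a face contained in exactly one
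remaining tetrahedron, match the two and remove them. The unmatched faces are
the initial rows.
\item[Stage 2.] While some column has one or two nonzero entries, pivot in such
a column. The matrix left at the end is the \emph{residual} $R$.
\item[Stage 3.] Solve the residual system and substitute back.
\end{description}

We take the random choices of Stage 1 to be uniform, as in \cite{BL}. In Stage 2
we allow any order, which covers all recursion levels of \cite{PGS}. We shall use
two elementary facts.

\begin{description}
\item[(F1)] The unmatched faces support no nonzero $2$-cycle. Indeed, such a
cycle bounds a $3$-chain, and the coefficients of that chain vanish one after
another in the order of Stage 1. In particular, $R$ has independent rows.
\item[(F2)] Throughout Stage 2 the rows, as $2$-chains, have disjoint supports.
Indeed, a pivot either discards a row or replaces two rows by one combination
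of them.
\end{description}

A \emph{Gaussian elimination} of a matrix with independent rows is any sequence
of pivots that uses all the rows. Suppose that the row and the column of a pivot
have $a$ and $b$ nonzero entries when it is chosen. Then it contributes $a+b-1$
entries to the triangular factors and costs at least $(a-1)(b-1)$
multiplications. Arithmetic is exact, and entries that cancel cost nothing
afterwards. With Gaussian elimination in Stage 3, every run takes $O(N^3)$
operations.

\section{Expanders and Gaussian elimination}
\label{matrix}

\subsection{Construction of the matrix}

We start from an expander of a special kind, because it will have to be drawn
economically in $\R^3$.

\begin{theorem}[Bourgain and Yehudayoff \cite{BY}; see also {\cite[Theorem 1]{DSW}}]
\label{monotone}
There are constants $p$ and $\eta>0$ such that, for infinitely many $m$, there
are strictly increasing partial maps $\psi_1,\dots,\psi_p$ from $[m]$ to $[m]$
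with $|\bigcup_i\psi_i(S)|\ge(1+\eta)|S|$ whenever $|S|\le m/2$.
\end{theorem}

Adding maps if necessary, we assume that $p\ge3$ and that $\psi_1$ is the
identity. Let $G$ be the multigraph on $[m]$ with an edge $\{v,\psi_i(v)\}$
whenever $\psi_i(v)\ne v$. Add loops, each counted once, until every degree is
$4p$. The transition matrix of the random walk on $G$ is symmetric and positive
semidefinite. By Cheeger's inequality \cite{HLW}, its second eigenvalue $\mu$ is
bounded away from $1$. Fix $k\ge1$, independent of $m$, with $\mu^k\le\beta^2$,
where
\[
\beta=\frac1{30},\qquad\text{and set}\qquad
d=(4p)^k,\quad n=dm,\quad \gamma=\frac{\beta}{2d^6}.
\]
We identify $[n]$ with the set of walks of length $k$ in $G$. The $d$ walks
starting at one vertex form a \emph{block}. By the expander mixing lemma
\cite{HLW}, if $S,S'\subset[m]$ have $sm$ and $s'm$ elements, then
\begin{equation}
\#\{\text{walks from $S$ to $S'$}\}\le(ss'+\beta^2)\,n.
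\label{mixing}
\end{equation}
Let $\Pi$ be the signed permutation matrix that acts as
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on each pair of
distinct, mutually reversed walks and fixes the other coordinates.

A \emph{mixer} is a block diagonal matrix whose $d\times d$ blocks have no zero
minor of any order. Such a block $B$ satisfies
\begin{equation}
|u|+|Bu|\ge d+1\qquad\text{for all }u\ne0,
\label{branch}
\end{equation}
since $|u|$ zeros in $Bu$ would give a vanishing minor of order $|u|$.

From now on, $B$ is the Pascal matrix $\bigl(\binom{i+j}{i}\bigr)_{0\le i,j<d}$.
It is symmetric, its determinant is $1$ and all its minors are positive
\cite{FJ}. By the Cauchy--Binet formula, its powers also have positive minors.
Let $M$ be the mixer with all blocks equal to $B$, and define
\begin{equation}
A=M^r\,\Pi\,M\,\Pi\,M\,\Pi\,M\in SL_n(\Z),
\label{defA}
\end{equation}
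with the constant $r$ given by the next lemma. Both $A$ and $A^{-1}$ have
bounded entries and boundedly many nonzeros in each row and column.

\begin{lemma}
\label{three}
There is $r\ge1$, independent of $m$, such that every column of $A$ has, in each
block of rows, either no nonzero entry or at least three.
\begin{proof}
The restrictions to blocks of the columns of $(\Pi M)^3$ lie in a finite set of
integer vectors that depends only on $d$. Let $u\ne0$ be one of them. Since $B$
is positive definite, $B^ru/\|B^ru\|$ converges to an eigenvector of $B$. By
\cref{branch}, this eigenvector has at least $(d+1)/2\ge3$ nonzero entries. So
every sufficiently large $r$ works.
\end{proof}
\end{lemma}

\subsection{Sparse vectors}

There are many sparse vectors $x$ for which $Ax$ is sparse. We show that only
few independent ones remain once a fixed fraction of the coordinates is
forbidden on each side. We allow up to seven mixers in order to treat the normal
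equations later.

\begin{lemma}
\label{few}
Let $F=M_q\Pi_{q-1}M_{q-1}\cdots\Pi_1M_1$, where $4\le q\le7$, each $M_i$ is a
mixer and each $\Pi_i$ is $\Pi$ or $\Pi^T$. Let $D,W\subset[n]$ have at most
$0.7n$ elements each. Then the vectors $x$ with
\[
\supp x\subset D,\qquad \supp Fx\subset W,\qquad |Fx|\le2\gamma n
\]
span a space of dimension at most $\beta n$.
\begin{proof}
Put $x^{(0)}=x$ and $x^{(i)}=M_i\Pi_{i-1}\cdots\Pi_1M_1x$. Given a finite set of
vectors $x$, let $w_i$ be the fraction of coordinates, and $s_i$ the fraction of
blocks, on which some $x^{(i)}$ is nonzero. A generic linear combination of the
vectors has exactly these supports. Hence \cref{branch} gives
\begin{equation}
\max(w_{i-1},w_i)\le s_i\le w_{i-1}+w_i\qquad(1\le i\le q).
\label{ineq1}
\end{equation}
A coordinate counted by $w_i$ is a walk from a block counted by $s_i$ to a block
counted by $s_{i+1}$. Hence \cref{mixing} gives
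\begin{equation}
w_i\le s_is_{i+1}+\beta^2\qquad(1\le i<q).
\label{ineq2}
\end{equation}

Call the indices $2,\dots,q-1$ \emph{inner}. We have $|x^{(i-1)}|\le d|x^{(i)}|$,
so a single vector as in the statement satisfies
$|x^{(i)}|\le2\gamma d^5n=\beta m$ for every inner $i$. Choose a basis of the
span among these vectors, and add its elements to our set one at a time. Each
addition raises an inner $s_i$ by at most $\beta$.

Suppose that some inner $s_i$ reaches $\beta$, and stop the first time this
happens. At that time $s_j\le2\beta$ for all inner $j$. Since $q\ge4$, one of
$i-1$ and $i+1$ is inner. Assume that $i-1$ is. Then \cref{ineq1} and
\cref{ineq2} give
\[
s_is_{i+1}\ge w_i-\beta^2\ge s_i-w_{i-1}-\beta^2\ge(1-2\beta)s_i-2\beta^2,
\]
so $s_{i+1}\ge1-4\beta>2\beta$. Thus $i+1$ is not inner, that is, $i+1=q$. It
follows that
\[
w_q\ge s_q-w_{q-1}\ge s_q-s_{q-1}\ge1-6\beta=0.8,
\]
which contradicts $|W|\le0.7n$. If $i+1$ is inner, the same computation in the
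opposite direction gives $w_0\ge0.8$, which contradicts $|D|\le0.7n$.

Therefore $w_2\le s_2<\beta$ for the whole basis. The map $x\mapsto x^{(2)}$ is
injective, and the claim follows.
\end{proof}
\end{lemma}

\subsection{Arbitrary pivot orders}

The residual will not be equal to $A$. It will have repeated columns, unrelated
rows and some damage. The following definition allows for all three.

\begin{definition}[Containment]
\label{contain}
A matrix $R$ with independent rows \emph{contains} $F\in\R^{n\times n}$ if there
are sets $I,J\subset[n]$, each of size at least $(1-\gamma)n$, with the following
properties. Some rows of $R$ are labelled bijectively by $I$, some columns are
given a \emph{type} in $[n]$, and:
\begin{enumerate}
\item row $i\in I$ has the entry $F_{ij}$ in every column of type $j$, and $0$
in every column without a type;
\item every $j\in J$ is the type of some column, and the unlabelled rows vanish
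in all columns of type $j$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{dense}
Let $n\ge120$, let $F$ be as in \cref{few}, and let $R$ contain $F$. Then every
Gaussian elimination of $R$ has at least $n/4$ pivots whose row and column both
have more than $\gamma n$ nonzero entries.
\begin{proof}
Let $U_t$ and $E_t$ be the sets of rows and of columns of the first $t$ pivots.
The submatrix $R|_{U_t\times E_t}$ is invertible. Put $I_t=U_t\cap I$, and let
$D_t$ be the set of types that occur in $E_t$.

The rows $I_t$ of this submatrix are independent and have at most $|D_t|$
distinct nonzero columns, so $|I_t|\le|D_t|$. Its columns with a type in $J$ are
independent and vanish outside $I_t$, so $|D_t\cap J|\le|I_t|$. Consequently
\begin{equation}
|D_t|\le|I_t|+\gamma n,\qquad |D_t\cap J|\ge|I_t|-\gamma n.
\label{balance}
\end{equation}
Choose times $a<b$ with $|I_a|=\lceil n/3\rceil$ and $|I_b|=\lfloor2n/3\rfloor$.
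Let $T$ be the set of times in $(a,b]$ at which the pivot row is labelled. Then
$|T|\ge n/3-2$. By \cref{balance}, each of the sets
\[
D_b,\qquad [n]\setminus I_a,\qquad I_b,\qquad [n]\setminus(D_a\cap J)
\]
has at most $(2/3+\gamma)n\le0.7n$ elements.

\emph{Columns.} For $t\in T$, the pivot column, extended by zeros on $U_{t-1}$,
equals $Rh_t$ for a vector $h_t$ supported in $E_t$. Let the $j$th entry of
$x_t\in\R^n$ be the sum of the entries of $h_t$ over the columns of type $j$.
Then $x_t$ is supported in $D_b$, and $Fx_t$ agrees with $Rh_t$ on $I$. In
particular, $Fx_t$ vanishes on $I_{t-1}\supset I_a$ but not on the $t$th pivot
row. So the vectors $x_t$ are independent. If the pivot column has at most
$\gamma n$ nonzeros, then $|Fx_t|\le2\gamma n$. By \cref{few}, this happens for
at most $\beta n$ times $t\in T$.

\emph{Rows.} For $t\in T$, the pivot row equals $g_t^TR$, where $g_t$ is
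supported in $U_t$ and has the entry $1$ at the $t$th pivot row. Let
$y_t\in\R^n$ be the restriction of $g_t$ to $I$, extended by zeros. The vectors
$y_t$ are independent and supported in $I_b$. For $j\in J$, the number
$(F^Ty_t)_j$ is the entry of the pivot row in any column of type $j$. So
$F^Ty_t$ vanishes on $D_a\cap J$. If the pivot row has at most $\gamma n$
nonzeros, then $|F^Ty_t|\le2\gamma n$. By \cref{few} applied to $F^T$, this
happens for at most $\beta n$ times $t\in T$.

At least $n/3-2-2\beta n\ge n/4$ times remain.
\end{proof}
\end{theorem}

\section{Construction of the meshes}
\label{meshes}

\subsection{Informal description}

We draw $G$ on the pages of a book and attach $d$ small discs at each vertex.
The boundary matrix of these $n$ discs is the identity. Sliding the boundary
loop of one disc over that of another performs a column operation, and boundedly
many parallel rounds of short slides turn the identity into $A$. We then thicken
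the complex to a ball, as one does with Bing's house.

It remains to make random collapses recover the complex. We cut the ball into
convex cells that touch its boundary. We then triangulate so that each cell can
be reached quickly from outside, while the way from one cell to the next leads
through a long tube of tetrahedra. The collapses will usually meet inside the
tubes.

\subsection{A two-dimensional complex}

Take $p+1$ equally spaced half-planes, the \emph{pages}, around a common line.
Place points $u_1,\dots,u_m,u'_m,\dots,u'_1$ on the line in this order. On page
$i\le p$, join each $u_v$ to $u'_{\psi_i(v)}$ by the two legs of an isosceles
right triangle. Since $\psi_i$ is increasing, these arcs are nested and disjoint.
This is the usual book embedding of a monotone graph \cite{DSW}. Since $\psi_1$
is the identity, neighbours in $G$ are joined by a path of two arcs.

On the last page, place $d$ small triangles at each $u_v$, meeting the line and
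each other only at $u_v$. We call them \emph{petals} and index them by the block
of $v$. Let $\lambda_1,\dots,\lambda_n$ be their oriented boundaries. Let $X_0$
be the union of the petals and of $p$ rectangles, one in each of the first $p$
pages, which contain the arcs and share a side on the line. The space $X_0$ is
contractible.

Next, choose larger rectangles in all the pages, again with a common side.
Triangulate them compatibly with the drawing, using $O(m)$ triangles. To bound
the degrees, cut off the corners of all triangles at the same small distance from
their vertices, and triangulate the resulting hexagons. Around each old vertex,
keep the radii that lie on the drawing or on a side of a rectangle, together with
boundedly many others, so that all sectors have angle less than $\pi$.
Triangulate these convex sectors in zigzag fashion. Finally, cone each pair of
consecutive large rectangles from a point of the wedge between them.

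The result is a straight triangulation $\mc T_0$ with $O(m)$ simplices. It has
$X_0$ as a subcomplex in its interior, and the vertices of $X_0$ have bounded
degree. We regard $X_0$ as a CW complex whose $2$-cells are the petals and the
triangles of the $p$ small rectangles. Let $\Gamma_0$ be its $1$-skeleton.

\begin{definition}[Realization]
A \emph{realization} of $A'\in SL_n(\Z)$ is a straight subdivision $\mc T$ of
$\mc T_0$, with a $2$-dimensional subcomplex $X$ in its interior that carries a
PL CW structure of the following kind. The $1$-skeleton $\Gamma$ is a subcomplex,
identified with $\Gamma_0$ by a homeomorphism. The $2$-cells, called
\emph{sheets}, correspond to those of $X_0$. The sheet $\sigma_i$ that
corresponds to the $i$th petal satisfies
\[
\partial\sigma_i=\sum_jA'_{ij}\lambda_j,
\]
and every other sheet has the same boundary chain as in $X_0$.
\end{definition}

The CW structure need not be regular, so a sheet may run along an edge of
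$\Gamma$ many times. The pair $(\mc T_0,X_0)$ realizes the identity.

\begin{lemma}
\label{slide}
Let $(\mc T,X)$ realize $A'$, and let $i\ne j$. Let $\Lambda\subset\Gamma$
consist of $\lambda_i$, $\lambda_j$ and a simple, possibly trivial, path between
their base points. Then the matrix obtained by adding column $i$ of $A'$ to
column $j$, with either sign, has a realization that differs from $(\mc T,X)$
only in the open star of $\Lambda$.
\begin{proof}
Let $H$ be a small regular neighbourhood of $\Lambda$, compatible with $X$ and
$\Gamma$. It is a handlebody of genus two, with a $0$-handle for each vertex of
$\Lambda$ and a $1$-handle $D^2\times[0,1]$ for each edge. The handles of the path
form a ball $H_0$. Put $P=\Gamma\cap\partial H$ and $Z=X\cap\partial H$. The
finite set $P$ lies in $\partial H_0$, and $Z\setminus P$ consists of arcs and
circles. Each of these cuts off, from a sheet, a collar of part or all of its
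boundary. We have
\[
H_1(\Gamma\cap H,P)\cong H_1(H,P)=\Z\lambda_i\oplus\Z\lambda_j\oplus H_1(H_0,P).
\]

View $H$ as the ball $H_0$ with two handles attached, one for each loop. Choose a
disc in $\partial H_0$ that contains $P$ and misses their four feet. Slide a foot
of the handle of $\lambda_i$ once over the handle of $\lambda_j$, avoiding this
disc. This gives a PL homeomorphism $\varphi$ of $H$ that fixes the disc
pointwise. On homology it sends $\lambda_i$ to $\lambda_i\pm\lambda_j$, with the
sign of our choice, and fixes $\lambda_j$. It also fixes $H_1(H_0,P)$, which is
generated by arcs in the disc. After an isotopy fixing $P$, we may assume that
$\varphi(Z)$ crosses each $1$-handle in segments $\{\xi\}\times[0,1]$ with
$\xi\in\partial D^2$.

We build a polyhedron $Y\subset H$ as follows. In each $1$-handle, take the core
and the rectangles $[0,\xi]\times[0,1]$ under those segments. In each $0$-handle,
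take the cone from the centre over everything that $\varphi(Z)$, the cores and
the rectangles leave on its boundary sphere. Then $Y\cap\partial H=\varphi(Z)$.
The cores, together with the cones over their endpoints and over $P$, form a copy
of $\Gamma\cap H$. The rest of $Y$ is one collar for each component $\alpha$ of
$Z\setminus P$, attached along a path homologous to $\varphi(\alpha)$.

Replace $X\cap H$ by $\varphi^{-1}(Y)$. This exchanges collars for collars, so
the sheets remain open discs, and the new $1$-skeleton is again a copy of
$\Gamma$. The contribution of $\alpha$ to the boundary of its sheet changes from
$[\alpha]$ to $\varphi_*[\alpha]$. Summing over $\alpha$, we see that in the
boundary of each sheet the coefficient of $\lambda_i$ is added, with the chosen
sign, to that of $\lambda_j$. Nothing else changes. Finally, the compact set $H$
lies in the open star of $\Lambda$. So the new polyhedron and its $1$-skeleton
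become subcomplexes after subdividing only simplices that meet $\Lambda$.
\end{proof}
\end{lemma}

\begin{theorem}
\label{realize}
The matrix $A$ has a realization $(\mc T,X)$ with $O(m)$ simplices in which every
vertex of $X$ has bounded degree in $\mc T$, and every CW cell consists of
boundedly many simplices. The complex $X$ is acyclic over $\Z$.
\begin{proof}
The matrices $B$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
are integral with determinant $1$, so they are products of operations as in
\cref{slide}. By \cref{defA}, the matrix $A$ is therefore obtained from the
identity in boundedly many rounds. Each round consists of operations on disjoint
pairs of columns whose blocks are at distance at most $k$ in $G$. The
corresponding subgraphs $\Lambda\subset\Gamma_0$ can be taken of bounded size.
Since $\Gamma_0$ has bounded degree, each of them meets boundedly many others.
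After splitting each round into boundedly many rounds, we may assume that the
subgraphs of a round are disjoint.

The required bounds hold for $(\mc T_0,X_0)$. We check that a round changes them
by bounded factors. First subdivide barycentrically, so that no simplex meets two
of the subgraphs. The closed star of each $\Lambda$ has bounded size. Hence, with
the traces of $X$, $\Gamma$ and $\Lambda$ marked, it has one of boundedly many
isomorphism types. Fix one modification from \cref{slide} for each type and
operation, and transfer it to the other stars of that type by the maps that are
affine on simplices. These modifications can be made simultaneously, and they cut
each simplex into boundedly many straight pieces. A new vertex of $X$ lies in the
open star of an old one, so its degree is bounded. A sheet or an edge of $\Gamma$
meets boundedly many of the stars, so its size remains bounded.

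The boundaries of the $2$-cells of $X_0$ form a basis of $H_1(\Gamma_0;\Z)$.
Since $\det A=1$, the same holds for $X$. Thus $X$ is acyclic.
\end{proof}
\end{theorem}

\subsection{The domain and its triangulation}

Subdivide barycentrically once more, so that $X$ is a full subcomplex. Let
$\theta$ be affine on each simplex, equal to $1$ at the vertices of $X$ and to
$0$ at the others. Define
\[
\Omega=\{\theta\ge1/2\}.
\]
This is a regular neighbourhood of $X$, hence an acyclic compact PL $3$-manifold
in $\R^3$. By duality its boundary is a sphere, so it is a ball by Alexander's
theorem. A point of $\partial\Omega$ lies in the relative interior of a simplex
with vertices $v\in X$ and $v'\notin X$. Near that point, the Lipschitz function
$\theta$ has derivative $1$ along $v-v'$. So $\partial\Omega$ is locally a
Lipschitz graph.

The nonempty intersections of $\Omega$ with the tetrahedra of $\mc T$ are convex
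polytopes, which we call \emph{cells}. Each cell has one facet in
$\partial\Omega$, its \emph{roof}. Every other facet is shared with a neighbouring
cell. It is either a triangle of $X$ or a \emph{wall}, that is, a triangle or
quadrilateral with exactly one edge in $\partial\Omega$. Cut all quadrilateral
roofs and walls by a diagonal. We call the resulting triangles and their edges
\emph{coarse}. A cell has at most eight coarse triangles and at most four
neighbours.

In each cell $c$, choose an interior point $o_c$ and one triangle of the roof,
the \emph{door}. Every other coarse triangle $f$ receives an \emph{axis}. If $f$
separates cells $c$ and $c'$, its axis is the broken line from $o_c$ through the
barycentre of $f$ to $o_{c'}$. If $f$ lies in the roof of $c$, its axis runs from
$o_c$ halfway to the barycentre of $f$, and ends at a point $o_f$. Divide each
axis into $2\ell+L$ straight segments, where the constants $\ell$ and $L$ will be
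fixed in \cref{probability}. Writing $*$ for the join, we let $\mc K$ consist of
the following tetrahedra:
\begin{enumerate}
\item $o_c*f$, where $f$ is the door of $c$;
\item the \emph{cap} $o_f*f$, where $f$ is any other roof triangle;
\item $e*s$, where $s$ is a segment of the axis of $f$ and $e$ is an edge of $f$.
\end{enumerate}
These tetrahedra subdivide the cones $o_c*f$ compatibly. So $\mc K$ is a mesh of
$\Omega$ with $N=\Theta(n)$ tetrahedra and bounded vertex degree. The coarse
edges and the roof triangles are not subdivided.

The three tetrahedra around a segment $s$ form a \emph{ring}. They are separated
by three \emph{lateral} faces $v*s$, where $v$ is a vertex of $f$. Consecutive
rings meet in an \emph{interface} of three faces $e*o$, where $o$ is an axis
vertex. The rings along an axis form a \emph{tube}, and its $L$ central rings
form its \emph{middle}. The edges $v*o$ are called \emph{spokes}. Every interior
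face of $\mc K$ contains exactly two spokes. If all spokes are oriented towards
the axes, these two occur with opposite signs in the boundary of the face.

\section{Analysis of the algorithm}
\label{analysis}

\subsection{Random collapses of the volumes}

Give the faces of $\mc K$ independent exponential weights of mean $1$. Consider
paths in the dual graph that start from the exterior of $\Omega$. Almost surely,
each tetrahedron is reached by a unique path of least weight, its
\emph{geodesic}. Remove the tetrahedra in increasing order of these least weights,
matching each one with the last face of its geodesic. Since the exponential law
has no memory, this process has the distribution of Stage 1. This is the
standard correspondence between Eden growth and first-passage percolation
\cite{ADH}.

The first face of the geodesic is the \emph{root} of the tetrahedron. A face
between tetrahedra with different roots is unmatched.

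The \emph{core} of a cell $c$ consists of the tetrahedron on its door and of the
first $\ell$ rings of each tube that starts at $o_c$. It is connected in the dual
graph. The second of three consecutive rings of the core is a \emph{throat} if
\begin{itemize}
\item the nine lateral faces of the three rings have weight less than $1$, and
\item on each of the two interfaces between them, one face has weight less than
$1$ and the other two have weight greater than $3$.
\end{itemize}
Given a threshold $\tau$, we call $c$ \emph{regular} if the following hold.
\begin{description}
\item[(R1)] Each tube at $c$ has a throat in the core of $c$. We fix one.
\item[(R2)] The faces of the tetrahedra of the core, together with the roof
triangles of $c$, have total weight at most $\tau$.
\item[(R3)] For each tube at $c$, the least weights on the $L-1$ interfaces inside
its middle add up to more than $\tau$.
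\end{description}
A cell is \emph{clean} if it and all its neighbours are regular.

\begin{lemma}
\label{probability}
Let $\nu$ be the number of cells. For every $\varepsilon>0$ there are $\ell$,
$\tau$ and $L$, independent of $m$, such that at most $6\varepsilon\nu$ cells are
irregular with probability at least $1-5e^{-2\varepsilon^2\nu}$.
\begin{proof}
Disjoint triples of rings give throats independently, with a fixed positive
probability. So we can choose $\ell$ for which (R1) fails with probability at
most $\varepsilon/3$. The core now has bounded size, so we can choose $\tau$ to
achieve the same for (R2). By the law of large numbers, we can then choose $L$
to achieve the same for (R3).

Colour the cells with five colours so that neighbours differ. Within one colour,
the conditions involve disjoint sets of faces. By Hoeffding's inequality, the
number of irregular cells of that colour exceeds its mean by $\varepsilon\nu$
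with probability at most $e^{-2\varepsilon^2\nu}$.
\end{proof}
\end{lemma}

\begin{lemma}
\label{roots}
Let $c$ be regular. Then every tetrahedron of its core has the door as its root,
and a cap in $c$ has its own roof triangle as its root. In each throat of $c$,
two of the three lateral faces are matched.
\begin{proof}
By (R2), the tetrahedra of the core and the cap can be reached with weight at
most $\tau$. A path to one of them with any other root traverses the middle of a
tube at $c$. By (R3), it is not a geodesic.

A geodesic avoids the four heavy faces next to a throat, since each of them can
be bypassed through three faces of weight less than $1$. A geodesic that ends in
the throat traverses no middle. It therefore enters through the light face on the
side of $o_c$, and it cannot leave the throat and return without using a face
twice. So two tetrahedra of the throat are reached through lateral faces.
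\end{proof}
\end{lemma}

In particular, the roof triangles of a regular cell are matched.

Delete the segments of the chosen throats from the union of the axes. For a clean
cell $c$, we call the component of $o_c$ the \emph{zone of $c$}. For a coarse
triangle $f$ of $c$ other than the door, the \emph{zone of $f$} is the part of its
axis between the two throats, or between the throat and $o_f$. A face of $\mc K$
\emph{belongs} to a zone if it has axis vertices and all of them lie in that zone.

\begin{lemma}
\label{membrane}
Let $f$ be a coarse triangle of a clean cell $c$, other than the door. Then there
is a $2$-chain $\Delta_f$ with coefficients $\pm1$, supported on unmatched faces
that belong to the zone of $f$, such that $\partial\Delta_f=\partial f$.
\begin{proof}
Take the tetrahedra of the tube of $f$ that lie in the throat of $c$ or beyond
it, and whose root is the door of $c$. Let $w$ be their sum, with the orientation
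of $\R^3$. By \cref{roots}, the chain $w$ contains this throat entirely, while
the other throat, or the cap, has a different root. Hence $\partial w$ has two
parts. One is the interface at which the throat begins, a disc with boundary
$\pm\partial f$. The other consists of faces of the zone of $f$ that separate
different roots. Up to sign, this second part is the required chain.
\end{proof}
\end{lemma}

By (F1), the chain $\Delta_f$ is unique.

\subsection{Free and flat eliminations}

Fix any execution of Stage 2. Call a face \emph{live} if it occurs in a row of
the residual. By (F2), it then occurs in exactly one. Every column of the
residual with at most two nonzero entries is zero. This gives the following rule.
\begin{description}
\item[(F3)] If an edge lies in one or two live faces, then it lies in exactly
two. They occur in the same row, and their contributions to the edge cancel.
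\end{description}

\begin{lemma}
\label{coarse}
Let $c$ be clean. No lateral face of a chosen throat in a tube at $c$ is live,
and neither is any face that belongs to the zone of $c$. For each coarse triangle
$f$ of $c$ other than the door, the part of a residual row $z$ that belongs to the
zone of $f$ is a multiple $a_f(z)\Delta_f$. Moreover, $a_f(z)\ne0$ for at most one
row $z$.
\begin{proof}
By \cref{roots}, the segment of a throat lies in at most one unmatched face. By
(F3), that face is not live.

For each zone in question, form the graph whose arcs are the live faces that
belong to the zone and whose nodes are their spokes. By the previous paragraph,
every live face containing one of these spokes belongs to the zone. So, by (F3),
the graph has no node of degree one. A cycle of the graph supports a nonzero
$2$-chain $y$ whose boundary contains no spoke. This boundary contains no axis
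segment either, because the zone is a tree disjoint from the coarse edges.

In the zone of $c$, the boundary $\partial y$ is a $1$-cycle on the sphere
$\partial c$. It is therefore a combination of the boundaries of the coarse
triangles $f$ of $c$ other than the door. By (F1), the chain $y$ is the same
combination of the chains $\Delta_f$. This is impossible, since those belong to
other zones. So the graph has no cycle and is empty.

In the zone of $f$, the boundary $\partial y$ is a multiple of $\partial f$, so
$y$ is a multiple of $\Delta_f$ by (F1). Thus the graph has at most one cycle, and
it is either empty or equal to that cycle. In the second case, (F3) applies at
every node. All faces of the cycle then occur in one row, with coefficients
proportional to those of $\Delta_f$.
\end{proof}
\end{lemma}

Set $a_f=0$ for doors, and call a coarse triangle $f$ live if some $a_f(z)$ is
nonzero. If all cells containing a coarse edge $e$ are clean, then \cref{coarse}
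gives
\begin{equation}
\inner{e}{\partial z}=\sum_{f\supset e}a_f(z)\inner{e}{\partial f}
\label{coarse_entry}
\end{equation}
for every residual row $z$. So (F3) also holds for coarse triangles at such edges.
Applied to the diagonal of a roof, it shows that no roof triangle of a clean cell
is live. Applied to the edge of a wall in $\partial\Omega$, and then to the
diagonal of the wall, it shows that no triangle of a wall between clean cells is
live.

Call a sheet $\sigma$ \emph{sound} if all cells that meet its closure are clean.
Define $\Delta_\sigma=\sum_{f\subset\sigma}\Delta_f$, with the triangles oriented
coherently, so that $\partial\Delta_\sigma=\partial\sigma$. An interior edge of
$\sigma$ lies in two triangles of $\sigma$ and otherwise only in walls. Such edges
connect all triangles of $\sigma$. By (F3) we obtain:
\begin{description}
\item[(F4)] On a sound sheet $\sigma$, the coefficient $a_f(z)$ has a value
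$a_\sigma(z)$ independent of $f$. This value is nonzero for at most one row $z$.
\end{description}

Let $I\subset[n]$ be the union of the blocks all of whose sheets $\sigma_i$ are
sound. Let $J$ be the set of those $j$ for which every sheet whose closure meets
$\lambda_j$ is sound and, if it is some $\sigma_i$, satisfies $i\in I$. Orient the
edges of $\lambda_j$ along this loop, and give their columns the type $j$.

\begin{lemma}
\label{residual}
For each $i\in I$, one of the chains $\pm\Delta_{\sigma_i}$ is a row of the
residual. All other rows vanish in the columns whose type lies in $J$.
\begin{proof}
We claim that the following holds throughout Stage 2, for all $i\in I$. The
support of $\Delta_{\sigma_i}$ is partitioned into pieces, and the restriction of
$\Delta_{\sigma_i}$ to each piece is, up to sign, a current row. Initially the
pieces are single faces.

Consider a pivot in a column $e$. If no piece has a nonzero entry there, all
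pieces stay as they are. Suppose that a piece of $\Delta_{\sigma_i}$ has one. If
$\inner{e}{\partial\sigma_i}\ne0$, then $e$ has a type $j$ with $A_{ij}\ne0$. By
\cref{three}, there are three indices $i'$ in the block of $i$ with
$A_{i'j}\ne0$. They all lie in $I$, and each has a piece with a nonzero entry in
column $e$. This is impossible for a pivot of Stage 2.

Hence $\inner{e}{\partial\sigma_i}=0$. The column then has exactly two nonzero
entries, in two pieces of $\Delta_{\sigma_i}$ whose contributions to
$\partial\Delta_{\sigma_i}$ cancel. The pivot replaces these pieces by their
union. This proves the claim.

At the end, all faces of $\Delta_{\sigma_i}$ are therefore live. By (F4) they form
a single piece, which gives the first assertion.

Let $z$ be any other row, and let $e$ have a type $j\in J$. Since column $j$ of
$A$ is nonzero, $e$ lies in the closure of a sheet. That sheet is sound, so all
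cells containing $e$ are clean. By \cref{coarse_entry} and (F4), the entry
$\inner{e}{\partial z}$ is the sum of $a_\sigma(z)\inner{e}{\partial\sigma}$ over
the sheets at $e$. For the sheets $\sigma_i$ the first factor vanishes, because
$i\in I$. For the other sheets the second factor vanishes.
\end{proof}
\end{lemma}

\subsection{The lower bound}

Combining \cref{dense} with \cref{probability,residual}, we obtain our main
result.

\begin{theorem}
\label{main_theorem}
There are $\kappa>0$ and, for infinitely many $N$, meshes of polyhedral balls with
Lipschitz boundary, with $N$ straight tetrahedra and bounded vertex degree, that
have the following property. Let Stage 1 be uniformly random. Then, with
probability at least $1-e^{-\kappa N}$, every execution of Stage 2 leaves a
residual $R$ such that every Gaussian elimination of $R$, or of $RR^T$, has at
least $\kappa N$ pivots whose row and column both have at least $\kappa N$ nonzero
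entries.

In particular, each of these eliminations produces $\Omega(N^2)$ nonzeros and
takes $\Omega(N^3)$ operations.
\begin{proof}
By the bounds of \cref{realize}, an irregular cell excludes boundedly many indices
from $I$ and from $J$. The bound does not depend on $\ell$, $\tau$ or $L$. Since
$\nu=\Theta(n)$, \cref{probability} allows us to fix these three constants so that
\[
|I|,\,|J|\ge(1-\delta)n
\]
with probability $1-e^{-\Omega(n)}$, for any prescribed constant $\delta>0$. This
event depends only on the weights. Assume that it occurs, and change the signs of
rows so that the chains $\Delta_{\sigma_i}$ with $i\in I$ are rows of $R$. This
does not affect any zero pattern. If $\delta\le\gamma$, then $R$ contains $A$ by
\cref{residual}, and \cref{dense} applies.

For $RR^T$, let $Q$ be the diagonal matrix in which $Q_{jj}$ is the number of edges
of $\lambda_j$, and put $F=AQA^T$. By the Cauchy--Binet formula, $MQM$ is a mixer.
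So $F$ has the form required in \cref{few}, with $q=7$. For $i,i'\in I$ we have
$(RR^T)_{ii'}=F_{ii'}$. Define
\begin{align*}
I'&=\{i\in I: A_{ij}=0\text{ for all }j\notin J\},\\
J'&=\{j\in I': F_{ij}=0\text{ for all }i\notin I'\}.
\end{align*}
By \cref{residual}, the rows of $R$ labelled by $I'$ are orthogonal to all
unlabelled rows. In $RR^T$, keep the row labels in $I'$, and give the type $i$ to
the column of each $i\in I$. Both conditions of \cref{contain} then hold with $I'$
and $J'$. Since $A$ has boundedly many nonzeros in each row and column, these two
sets omit $O(\delta n)$ indices. So, for $\delta$ small enough, the invertible
matrix $RR^T$ contains $F$, and \cref{dense} applies again.

Since $N=\Theta(n)$, the theorem follows for all large $m$.
\end{proof}
\end{theorem}

Up to signs, the triangular factor in a QR factorization of $R^T$ is the Cholesky
factor of $RR^T$. So it also has $\Omega(N^2)$ nonzeros, for every ordering.

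\section{Conclusions}
\label{conclusions}

With Gaussian elimination as its final solver, the algorithm of \cite{PGS} has
worst-case complexity $\Theta(N^3)$ on straight tetrahedral meshes of Lipschitz
balls. Uniformly random collapses of the volumes do not lower the exponent. Nor
does any order of the free and flat eliminations, or any pivoting rule for the
residual. Fast matrix multiplication cannot make the factorization subquadratic,
because the factors themselves have $\Omega(N^2)$ entries.

The loss is caused by the method. The matrix $A$ has a sparse inverse, which
pivots are unable to exploit. A subcubic guarantee for pivoting on all such meshes
must therefore choose the volume collapses deliberately, or depart from the rule
that free and flat edges are exhausted first.

Our constants are very large, so the theorem is consistent with the experiments
of \cite{PGS}. The domains depend on $N$ and are not convex, and we have not
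controlled the shape of the tetrahedra. We have also not shown that every outcome
of Stage 1 is bad, only that all but an exponentially unlikely set of them are.
We leave open the expected cost of the algorithm on shape-regular meshes of a
fixed domain.

\end{document}
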